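\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{The Exact Randomized Ratio for Nonpreemptive Scheduling\\
with Valid Interval Predictions, and When Preemption Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $1||\sum C_j$ when each unknown processing time lies in its own reported interval, whose endpoints differ by a factor of at most $\rho>1$. For every $\rho$ we determine the optimal competitive ratio $\Gamma(\rho)$ of randomized nonpreemptive policies, against an oblivious adversary and over all batch sizes. It has an explicit trigonometric form and satisfies $\Gamma(\rho)\sim(2/\pi)\sqrt\rho$ as $\rho\to\infty$. It strictly exceeds the ratio $(1+\sqrt\rho)/2$ for identical intervals, and it is attained by a random list computable in polynomial time.

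We then allow interruptions at any fixed finite price, measured relative to a known lower bound on job size. There is a threshold $\rho^*\approx2.24$, independent of the price, such that interruptions improve the optimal ratio if and only if $\rho>\rho^*$. In particular, for $\rho\le\rho^*$ the ratio $\Gamma(\rho)$ is optimal among all randomized policies, even with free preemption. We also show that $\Gamma(\rho)$ is the sharp gap between ordering by expected size and the expected clairvoyant optimum, for arbitrarily correlated sizes in such intervals.
\end{abstract}

\section{Introduction and contributions}
In the model of Bridges~\cite{bridges}, a batch of jobs is scheduled on one machine to minimize total completion time. Job $j$ carries a report $[\ell_j,u_j]$ with $u_j\le\rho\ell_j$, and every interruption costs $\kappa$. His policy follows a fixed list until a job overruns its report. When all reports are valid, its guarantee is the minimum of $\rho$ and a coefficient depending on the global size range. The same term is the first summand of his single-failure bound. We ask how small this term can be made.

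For deterministic nonpreemptive policies and an unrestricted size range, Ayalon and Cohen~\cite{ayalon} have since shown that the answer is $\sqrt\rho$. If all reports coincide, a uniform shuffle lowers it to $(1+\sqrt\rho)/2$. Identical reports are the deterministic worst case, and they say nothing about which job is shortest, so one might expect them to be the randomized worst case too.

They are not. An adversary can give the jobs different intervals while keeping all expected sizes equal. The reports then give no reason to prefer one list to another, while the clairvoyant benchmark gains by sorting within the short jobs and within the long jobs. We find the best construction of this kind and prove that nothing is harder.

\paragraph{Contributions.}
All four results assume valid reports and an oblivious adversary.
\begin{enumerate}[leftmargin=*]
\item For every $\rho>1$, no randomized nonpreemptive policy, adaptive or not, has a ratio below the coefficient $\Gamma(\rho)\sim(2/\pi)\sqrt\rho$ of Definition~\ref{def:gamma} for all batch sizes (Theorem~\ref{thm:lower}). This includes every policy that interrupts only after a report has been violated.
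\item A random list, found by one linear program, attains $\Gamma(\rho)$ (Theorem~\ref{thm:upper}). For fixed $\rho$ and $n$ jobs, the two bounds differ by $O(1/n)$.
\item The upper bound rests on the sharp inequality $\OPT(\E P)\le\Gamma(\rho)\,\E\OPT(P)$. It holds for every random vector $P$ each of whose coordinates lies in an interval of ratio $\rho$ (Theorem~\ref{thm:mean}).
\item At any fixed finite normalized price, including zero, $\Gamma(\rho)$ is optimal among all randomized preemptive policies exactly when $\rho\le\rho^*\approx2.24$ (Corollary~\ref{cor:threshold}).
\end{enumerate}

\section{Model, coefficient, and benchmark identities}
\begin{definition}[Instances]
Fix $\rho>1$ and $s_0>0$. There are $n$ jobs, available at time zero on one machine. Job $j$ has an unknown size $p_j$ and a report with $s_0\le\ell_j\le u_j\le\rho\ell_j$. The instance is \emph{covered} if $\ell_j\le p_j\le u_j$ for every $j$. All instances outside Section~\ref{sec:fallback} are covered.
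\end{definition}

\begin{definition}[Policies and ratios]
A policy knows the parameters and reports, observes completions, and may use random bits. It serves one job at a time, in finitely many intervals, and service is never lost. Let $F=\sum_jC_j$, let $I$ count the departures from unfinished jobs, and put
\[
J=F+\kappa I,\qquad \lambda=\kappa/s_0.
\]
The value $\lambda=\infty$ means that interruptions are forbidden and $J=F$. Let $V_n(\rho,\lambda)$ be the infimum of all $\gamma$ for which some policy satisfies $\E J\le\gamma\OPT(p)$ on every covered instance with $n$ jobs. The instance is fixed before the random bits are drawn. By scaling, $V_n$ does not depend on $s_0$. Put $V=\sup_nV_n$.
\end{definition}

The clairvoyant optimum runs the jobs from shortest to longest and never interrupts. Writing $N_p(y)=\#\{j:p_j>y\}$, the standard pair decomposition gives
\begin{equation}\label{eq:opt}
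\OPT(p)=\frac{Q(p)+W(p)}2,\quad W(p)=\sum_jp_j,\quad
Q(p)=\sum_{i,j}\min\{p_i,p_j\}=\int_0^\infty N_p(y)^2\,dy.
\end{equation}
The sum in $Q$ is over all ordered pairs, including $i=j$. For a schedule without idle time,
\begin{equation}\label{eq:delay}
F=W(p)+\sum_{i<j}d_{ij},
\end{equation}
where $d_{ij}$ is the total service given to $i$ and $j$ up to the earlier of their completions.

\begin{definition}[The coefficient]\label{def:gamma}
Put $r=\sqrt\rho$, and let $\theta\in(0,\pi/2)$ solve
\begin{equation}\label{eq:theta}
\frac{\theta-\cos\theta}{1-\sin\theta}=\frac{\rho+1}{2r}.
\end{equation}
Define
\[
\Gamma=\Gamma(\rho)=\frac{\rho+1+2r\cos\theta}{1+\sin\theta+r(\theta+\cos\theta)},
\qquad c=\frac1\Gamma,\qquad \Gamma_n=\frac{n+1}{cn+1}.
\]
\end{definition}

The left side of \eqref{eq:theta} has derivative $\theta\cos\theta/(1-\sin\theta)^2$ and increases from $-1$ to $\infty$. Thus $\theta$ is unique, continuous and increasing in $\rho$, and it tends to $\pi/2$ as $\rho\to\infty$. Hence $\Gamma(\rho)\sim(2/\pi)\sqrt\rho$.

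\begin{lemma}[Minimax]\label{lem:minimax}
Fix the reports, a number $\gamma$, and a finite family of deterministic policies. Suppose that, for every finitely supported random covered vector $P$, some member satisfies $\E F(P)\le\gamma\E\OPT(P)$. Then some mixture of the members satisfies $\E F(p)\le\gamma\OPT(p)$ for every covered $p$.
\end{lemma}
\begin{proof}
The mixtures that work for a given $p$ form a closed subset of a simplex. By the minimax theorem for finite games, any finitely many of these sets intersect. Compactness gives a point common to all of them.
\end{proof}

\section{An extremal family of reports}
Put $t_0=\pi/4-\theta/2$ and $t_1=\pi/4+\theta/2$. For $t\in[t_0,t_1]$ define
\[
A(t)=r\sin t+\cos t,\qquad B(t)=r\cos t+\sin t,\qquad a(t)=\frac{A(t)}{rB(t)}.
\]
The identities $rA-B=(\rho-1)\sin t$, $rB-A=(\rho-1)\cos t$ and $A'B-AB'=\rho-1$ give
\begin{equation}\label{eq:a}
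\rho a-1=\frac{(\rho-1)\sin t}{B},\qquad
1-a=\frac{(\rho-1)\cos t}{rB},\qquad
\frac{da}{dt}=\frac{\rho-1}{rB^2}.
\end{equation}
With $a_i=a(t_i)$, it follows that $1/\rho<a_0<a_1<1$.

\begin{definition}[Extremal job]\label{def:job}
For $a\in[1/\rho,1]$, let $\nu_a$ be the law on $\{a,\rho a\}$ with mean one. Draw $t\in[t_0,t_1]$ with density $A(t)B(t)/M$, where $M=\int_{t_0}^{t_1}AB$. An \emph{extremal job} has report $[a(t),\rho a(t)]$ and size $Z$ drawn from $\nu_{a(t)}$. Put
\[
h(y)=\Pr(Z>y),\qquad \phi(x)=\int_0^xh(y)\,dy=\E\min\{Z,x\}.
\]
\end{definition}

Let $\mathcal K$ be the set of pairs $(b,\nu)$ in which $b\in[1/\rho,1]$ and $\nu$ is a law on $[b,\rho b]$ with mean one. With the weak topology on laws, $\mathcal K$ is a compact metrizable space. The next lemma explains the choice of density: every law $\nu_{a(t)}$ used in the construction minimizes $\int\phi\,d\nu$ over $\mathcal K$.

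\begin{lemma}[Chord inequality]\label{lem:chord}
For every $(b,\nu)\in\mathcal K$,
\[
\Delta(\nu):=\int\phi\,d\nu-c\ \ge\ 0,
\]
with equality exactly when $b\in[a_0,a_1]$ and $\nu=\nu_b$. Moreover $\int_0^\infty h^2=c<1$.
\end{lemma}
\begin{proof}
\emph{The law of $Z$.} By \eqref{eq:a}, given $t$, the size is $a(t)$ with probability $r\sin t/A$ and $\rho a(t)$ with probability $\cos t/A$. The short and long outcomes therefore have densities $rB\sin t/M$ and $B\cos t/M$ in $t$. They occupy the disjoint ranges $[a_0,a_1]$ and $[\rho a_0,\rho a_1]$, on opposite sides of $1$. In particular $h$ is continuous and $\phi$ is concave and $C^1$.

Over $[t_0,t_1]$ we have $\int\sin^2t=\int\cos^2t=\theta/2$ and $\int\sin t\cos t=(\sin\theta)/2$. Thus $M=L+H$, where
\[
L=\int rB\sin t\,dt=\frac{r\theta+\rho\sin\theta}2,\qquad
H=\int B\cos t\,dt=\int A\sin t\,dt=\frac{r\theta+\sin\theta}2.
\]
Write $A_0=A(t_0)$ and $B_0=B(t_0)$. Equation \eqref{eq:theta} says $r\theta=r\cos\theta+\frac{\rho+1}2(1-\sin\theta)$. Since $\sin2t_0=\cos\theta$ and $\cos2t_0=\sin\theta$, we obtain
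\begin{equation}\label{eq:LH}
\begin{aligned}
2L&=r\cos\theta+\tfrac{\rho+1}2+\tfrac{\rho-1}2\sin\theta=B_0^2,\\
2H&=r\cos\theta+\tfrac{\rho+1}2-\tfrac{\rho-1}2\sin\theta=A_0^2.
\end{aligned}
\end{equation}
Consequently $2M=\rho+1+2r\cos\theta$ and $H=\rho a_0^2L$.

\emph{The chords of $\phi$.} For $a\in[1/\rho,1]$ put
\[
\chi(a)=(\rho a-1)\phi(a)+(1-a)\phi(\rho a)=(\rho-1)a\int\phi\,d\nu_a.
\]
This function is $C^1$, and away from $a_0,a_1$ it is twice differentiable:
\begin{align*}
\chi'(a)&=\rho\phi(a)-\phi(\rho a)+(\rho a-1)h(a)+\rho(1-a)h(\rho a),\\
\chi''(a)&=2\rho\,[h(a)-h(\rho a)]+(\rho a-1)\tfrac{d}{da}h(a)+\rho(1-a)\tfrac{d}{da}h(\rho a).
\end{align*}
Outside $[a_0,a_1]$ the last two terms vanish. So $\chi''=2\rho L/M$ for $a<a_0$, and $\chi''=2\rho H/M$ for $a>a_1$. For $a=a(t)$,
\[
\tfrac d{dt}h(a)=-\frac{rB\sin t}M,\qquad \tfrac d{dt}h(\rho a)=-\frac{B\cos t}M.
\]
Hence $h(a)-h(\rho a)$ has $t$-derivative $BB'/M$. Its value at $t_0$ is $L/M=B_0^2/(2M)$, so it equals $B^2/(2M)$ throughout. Substituting \eqref{eq:a} gives
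\[
\chi''(a)=\frac{\rho B^2}M-\frac{\rho B^2}M\sin^2t-\frac{\rho B^2}M\cos^2t=0.
\]
Thus $\chi$ is affine on $[a_0,a_1]$ and lies strictly above that line elsewhere.

\emph{Identifying the line.} We have $\phi(a_0)=a_0$, $h(a_0)=1$ and $h(\rho a_0)=H/M$. Also $\E[Z\one_{Z<1}]=\int A\sin t\,dt/M=H/M$, so $\phi(\rho a_0)=(1+\rho a_0)H/M$. Therefore
\begin{align*}
M\chi(a_0)&=\rho a_0^2L+H+a_0[(\rho-2)H-L],\\
M\chi'(a_0)&=2\rho a_0L+(\rho-2)H-L.
\end{align*}
Since $H=\rho a_0^2L$, we get $\chi(a_0)=a_0\chi'(a_0)$, so the line passes through the origin. By \eqref{eq:LH} and then \eqref{eq:theta},
\begin{align*}
M\chi'(a_0)&=(\rho-1)A_0^2-\tfrac12(rA_0-B_0)^2\\
&=(\rho-1)\bigl[r\theta+\sin\theta-\tfrac{\rho-1}4(1-\sin\theta)\bigr]\\
&=\tfrac{\rho-1}2\bigl[1+\sin\theta+r(\theta+\cos\theta)\bigr]=(\rho-1)Mc.
\end{align*}
Hence $\int\phi\,d\nu_a\ge c$, with equality exactly for $a\in[a_0,a_1]$.

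\emph{Conclusion.} Concavity gives $\int\phi\,d\nu\ge\int\phi\,d\nu_b$ for $(b,\nu)\in\mathcal K$. If $b\in[a_0,a_1]$, then $h(b)>h(\rho b)$, so $\phi$ lies strictly above its chord inside $[b,\rho b]$. Equality therefore forces $\nu=\nu_b$. Averaging over $t$ gives $\E\phi(Z)=c$. For an independent copy $Z'$ we conclude that
\[
\int h^2=\E\min\{Z,Z'\}=\E\phi(Z)=c.
\]
This is below $\E Z=1$ because $Z$ is not constant.
\end{proof}

Since $c<1$, the numbers $\Gamma_n$ increase strictly to $\Gamma$.

\begin{lemma}[Longest report]\label{lem:omega}
The length $\omega(\rho)=(\rho-1)a_1$ of the longest extremal report is continuous and strictly increasing in $\rho$. There is a unique $\rho^*$ with $\omega(\rho^*)=1$, and $\rho^*>2$.
\end{lemma}
\begin{proof}
Put $z=\tan t_0\in(0,1)$. Since $t_1=\pi/2-t_0$,
\[
\omega=\Bigl(r-\frac1r\Bigr)\frac{r+z}{1+rz}.
\]
The last fraction exceeds one, increases in $r$, and decreases in $z$. Moreover $z$ decreases with $\rho$. Thus $\omega$ increases continuously to infinity. Finally $\omega(2)=a_1<1$.
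\end{proof}

Numerically $\rho^*\approx2.24$.

\paragraph{Worked example.}
For $\rho=2$ we have $\theta\approx0.8801$. The reports are $[a,2a]$, with $a$ ranging from about $0.601$ to $0.831$. Every job has expected size one given its report, whereas the smaller of two independent jobs has expected size $c\approx0.8156$. A job that passes its lower endpoint has at most $0.832$ units left. This is less than the expected size of a fresh job, so abandoning it gains nothing.

\section{Lower bound with interruption costs}
\begin{theorem}[Lower bound for all policies]\label{thm:lower}
Suppose that $\rho\le\rho^*$, or that $\rho^2(n-1)\le\lambda\le\infty$. Then
\[
V_n(\rho,\lambda)\ge\frac{n+1}{cn+2-c}.
\]
The bound remains valid if all sizes lie in a known common range of ratio $\rho^2$.
\end{theorem}
\begin{proof}
Take $n$ independent extremal jobs and $s_0=a_0$. All reports lie in $[a_0,\rho a_1]\subset[s_0,\rho^2s_0]$. Put $g=\max\{\omega-1,0\}$. Since $g<\rho$ and $a_0>1/\rho$, either $\kappa\ge(n-1)g$ or interruptions are forbidden.

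For $i\ne j$, let $R_{ij}$ be the work remaining on $j$ at time $C_i$. We claim that
\begin{equation}\label{eq:R}
\E R_{ij}\le\Pr(C_i<C_j)+g\Pr(j\text{ is interrupted}).
\end{equation}
Condition on the random bits, all reports, and all sizes except $p_j$. Two runs remain, with $p_j=\ell_j$ and $p_j=u_j$, and the conditional mean of $p_j$ is one. The runs agree until $j$ has received $\ell_j$ units.

If $i$ completes in this common part, then $C_i<C_j$ in both runs, and $R_{ij}\le p_j$ has conditional mean at most one. Otherwise $R_{ij}$ can be positive only when $p_j=u_j$ and $C_i<C_j$. In that event $R_{ij}\le u_j-\ell_j\le1+g$, and $j$ has been interrupted. This proves \eqref{eq:R}.

Now $C_i\ge W(p)-\sum_{j\ne i}R_{ij}$. Summing over $i$ and using \eqref{eq:R},
\[
\E F\ge n^2-\binom n2-(n-1)g\,\E I.
\]
Hence $\E J\ge n(n+1)/2$. By Lemma~\ref{lem:chord}, $\E\OPT=n+c\binom n2$. A ratio valid on every instance is at least the quotient of these two expectations.
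\end{proof}

\section{From expected sizes to a random list}
For a random size vector $P$, write $\mu=\E P$ and $m_{ij}=\min\{\mu_i,\mu_j\}$. The cost of a list is linear in the sizes, so the list sorted by $\mu_j$ has expected cost $\OPT(\mu)$. For $\eta>0$, let $Q_\eta(\mu)$ be the sum of $m_{ij}$ over the ordered pairs with $|\log_2(\mu_i/\mu_j)|\ge\eta$. The term involving $Q_\eta$ below is needed only in Section~\ref{sec:help}.

\begin{theorem}[Sharp bound for random instances]\label{thm:mean}
For every $\eta>0$ there is $\zeta=\zeta(\rho,\eta)>0$ with the following property. If $P_1,\ldots,P_n$ have any joint law with $P_j\in[\ell_j,\rho\ell_j]$, then
\begin{equation}\label{eq:Q}
\E Q(P)\ge c\,Q(\mu)+\zeta\,Q_\eta(\mu).
\end{equation}
Consequently
\[
\OPT(\mu)\le\Gamma_n\,\E\OPT(P)\le\Gamma\,\E\OPT(P).
\]
No constant smaller than $\Gamma$ works for all $n$, even for independent two-point sizes.
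\end{theorem}
\begin{proof}
Put $X_j=P_j/\mu_j$, and let $(P',X')$ be an independent copy of $(P,X)$. The law of $X_j$, paired with $b_j=\ell_j/\mu_j$, belongs to $\mathcal K$. Let $h_j(y)=\Pr(X_j>y)$. Lemma~\ref{lem:chord} gives
\[
\Delta_j:=\int h_jh-c=\E\phi(X_j)-c\ge0.
\]
By \eqref{eq:opt} and Jensen's inequality,
\[
\E Q(P)\ge\int(\E N_P(y))^2dy=\sum_{i,j}\E\min\{P_i,P_j'\}
=\sum_{i,j}m_{ij}\Bigl(\int h_ih_j+g_{ij}\Bigr),
\]
where
\[
g_{ij}=\E\Bigl[\frac{\min\{P_i,P_j'\}}{m_{ij}}-\min\{X_i,X_j'\}\Bigr]\ge0.
\]
Because $\int h^2=c$,
\[
\int h_ih_j=c+\Delta_i+\Delta_j+\int(h_i-h)(h_j-h).
\]
The matrix $(m_{ij})$ is the Gram matrix of the functions $\one_{[0,\mu_j]}$, so it is positive semidefinite. The last integrals therefore have a nonnegative $m_{ij}$-weighted sum, and
\[
\E Q(P)\ge cQ(\mu)+\sum_{i,j}m_{ij}(\Delta_i+\Delta_j+g_{ij}).
\]

All the remaining terms are nonnegative and symmetric in $i,j$. If $\mu_j\ge2^\eta\mu_i$, the bracket is at least
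\[
\Delta_i+\Delta_j+\E\bigl[\min\{X_i,2^\eta X_j'\}-\min\{X_i,X_j'\}\bigr].
\]
This is a continuous function on $\mathcal K\times\mathcal K$. It never vanishes: if $\Delta_i=\Delta_j=0$, the equality case of Lemma~\ref{lem:chord} gives $\Pr(X_j'<1<X_i)>0$. Its minimum $\zeta$ is therefore positive, which proves \eqref{eq:Q}.

Since $Q(\mu)\le nW(\mu)$ and $c<1$,
\[
\frac{\OPT(\mu)}{\E\OPT(P)}\le\frac{Q(\mu)+W(\mu)}{cQ(\mu)+W(\mu)}\le\Gamma_n.
\]
For sharpness, take $n$ independent extremal jobs and fix reports for which the conditional expectation of $\OPT$ is at most $n+c\binom n2$. All conditional means are one, so $\OPT(\mu)=n(n+1)/2$. Let $n\to\infty$.
\end{proof}

\begin{theorem}[Optimal random list]\label{thm:upper}
For all reports there is a distribution over lists such that
\[
\E J(p)=\E F(p)\le\Gamma_n\OPT(p)
\]
for every covered $p$. For rational reports it can be computed in polynomial time. In particular $V_n(\rho,\lambda)\le\Gamma_n$ at every price, and $V(\rho,\infty)=\Gamma(\rho)$.
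\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:minimax} to the $n!$ lists. Its hypothesis holds with $\gamma=\Gamma_n$ by Theorem~\ref{thm:mean}. Appendix~\ref{app:lp} computes the best distribution for the given reports. The last assertion follows by letting $n\to\infty$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{When interruptions help}\label{sec:help}
Above $\rho^*$, some extremal jobs are worth postponing once they prove to be long. We show that this gives an improvement that is uniform over all reports and batch sizes. For $\rho>\rho^*$, fix $\bar a\in(a_0,a_1)$ and $\xi>0$ with
\[
(\rho-1-\xi)\bar a>1.
\]

\begin{definition}[Split list]
Cut job $j$ into a first piece of length $\min\{p_j,(1+\xi)\ell_j\}$ and a second piece, possibly empty, containing the rest. A \emph{split list} runs the $2n$ pieces in a fixed order in which each first piece precedes its second piece.
\end{definition}

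A split list can be executed without knowing $p$ and makes at most $n$ interruptions. For given reports there are finitely many split lists, and they include the ordinary lists.

\begin{lemma}[Equal means]\label{lem:equal}
For $\rho>\rho^*$ there is $\varepsilon>0$ with the following property. Let $k\ge1$, and let $X_1,\ldots,X_k$ have any joint law with $\E X_j=1$ and $X_j\in[b_j,\rho b_j]$. Then some split list with cuts $T_j=(1+\xi)b_j$ satisfies
\[
\E F(X)\le(\Gamma-\varepsilon)\E\OPT(X).
\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence of such vectors on which every split list costs at least $(\Gamma-o(1))\E\OPT(X)$ in expectation. An ordinary list has expected cost $k(k+1)/2\le\Gamma_k\E\OPT(X)$. Hence $k\to\infty$ and $\E Q(X)\le(c+o(1))k^2$. With $\Delta_j=\E\phi(X_j)-c\ge0$, expanding the square gives
\[
\E Q(X)=ck^2+2k\sum_j\Delta_j+\E\int_0^\rho(N_X-kh)^2.
\]
It follows that
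\begin{equation}\label{eq:stable}
\frac1k\sum_j\Delta_j\to0,\qquad \E\int_0^\rho\Bigl|\frac{N_X}k-h\Bigr|\to0.
\end{equation}
Since $\int N_X=W(X)$ and $\int h=1$, we also have $\E|W(X)-k|=o(k)$.

\emph{Finding jobs to postpone.} Pass to a subsequence on which the empirical measure of the pairs $(b_j,\text{law of }X_j)$ converges weakly to a probability measure $\Lambda$ on $\mathcal K$. By the first limit in \eqref{eq:stable} and Lemma~\ref{lem:chord}, $\Lambda$ is supported on the pairs $(a,\nu_a)$ with $a\in[a_0,a_1]$. By the second limit,
\[
\frac1k\sum_j\E(X_j-\rho\bar a)^+\longrightarrow\int_{\rho\bar a}^\rho h>0.
\]
The support of $\Lambda$ therefore contains a pair $(a,\nu_a)$ with $a>\bar a$. Define
\[
G(b,\nu)=\int\bigl(x-(1+\xi)b-1\bigr)\one_{x>(1+\xi)b}\,d\nu(x).
\]
This function is positive at $(a,\nu_a)$. It is also continuous there, because $\nu_a$ has no atom at $(1+\xi)a$. Hence $G\ge G_0>0$ on an open set $U$ with $\Lambda(U)>0$. Fix $0<\sigma<\min\{\Lambda(U),G_0/(4\rho)\}$. For large $k$, weak convergence provides a set $S$ of $\lfloor\sigma k\rfloor$ jobs whose pairs lie in $U$.

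\emph{The saving.} Start from an ordinary list that runs $S$ first, and move the second pieces of the jobs in $S$ to the end. For $j\in S$ and $i\notin S$, the delay $d_{ij}$ in \eqref{eq:delay} decreases by $(X_j-T_j-X_i)\one_{X_j>T_j}$. For fixed $j\in S$,
\[
\sum_{i\notin S}(X_j-T_j-X_i)\ge k(X_j-T_j-1)-\rho|S|-|W(X)-k|.
\]
Each delay within $S$ increases by at most $\rho$, and all other delays are unchanged. The expected saving is thus at least
\[
|S|\bigl(kG_0-2\rho|S|-o(k)\bigr)\ge\bigl(\sigma G_0/2-o(1)\bigr)k^2.
\]
The resulting split list has expected cost at most $(1-\sigma G_0+o(1))\,k(k+1)/2$. As $k(k+1)/2\le\Gamma\,\E\OPT(X)$, this is a contradiction.
\end{proof}

\begin{theorem}[Strict improvement above the threshold]\label{thm:strict}
For every $\rho>\rho^*$ there is $\delta=\delta(\rho)>0$ such that, for all $n$ and all finite $\lambda\ge0$,
\[
V_n(\rho,\lambda)\le\Gamma(\rho)-\delta+\frac{2\lambda}{n+1}.
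\]
The policy interrupts each job at most once.
\end{theorem}
\begin{proof}
Take $\varepsilon$ from Lemma~\ref{lem:equal}, and choose $v>0$ with $2^v(\Gamma-\varepsilon)\le\Gamma-\varepsilon/2$. Put $\beta=\varepsilon/(8\Gamma)$ and $\eta=\beta v$, and take $\zeta$ from Theorem~\ref{thm:mean}. These constants depend only on $\rho$. Fix the reports and a finitely supported random covered vector $P$ with mean $\mu$.

Suppose first that $Q_\eta(\mu)\ge\beta Q(\mu)$. By \eqref{eq:Q}, the list sorted by $\mu_j$ has expected cost at most $\gamma_1\E\OPT(P)$, where
\[
\gamma_1=\max\{1,1/(c+\zeta\beta)\}<\Gamma.
\]

Suppose instead that $Q_\eta(\mu)<\beta Q(\mu)$. Partition the jobs into blocks according to the position of $\log_2\mu_j$ in a uniformly shifted grid of spacing $v$. A pair not counted in $Q_\eta$ is separated with probability at most $\eta/v=\beta$. For some shift, the separated ordered pairs therefore have total $m_{ij}$-weight at most $2\beta Q(\mu)$. Run the blocks of this partition in increasing order of mean. By Theorem~\ref{thm:mean}, the expected delay between different blocks is at most
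\[
\beta Q(\mu)\le2\beta\OPT(\mu)\le\tfrac\varepsilon4\E\OPT(P).
\]

Within a block $S$, use the order of pieces that Lemma~\ref{lem:equal} gives for $X_j=P_j/\mu_j$ and $b_j=\ell_j/\mu_j$. Passing from $X$ to $P$ multiplies both pieces of job $j$ by $\mu_j$ and does not change which piece completes the job. Thus, for the block on its own,
\[
F(P_S)\le\max_{j\in S}\mu_j\cdot F(X_S),\qquad
\OPT(P_S)\ge\min_{j\in S}\mu_j\cdot\OPT(X_S).
\]
Hence $\E F(P_S)\le(\Gamma-\varepsilon/2)\E\OPT(P_S)$. By \eqref{eq:opt}, $\sum_S\OPT(P_S)\le\OPT(P)$. The concatenated split list therefore has expected cost at most $(\Gamma-\varepsilon/4)\E\OPT(P)$.

Put $\delta=\min\{\Gamma-\gamma_1,\varepsilon/4\}$. Lemma~\ref{lem:minimax} gives a random split list with $\E F(p)\le(\Gamma-\delta)\OPT(p)$ for every covered $p$. Its interruptions cost at most $\lambda s_0n$, while $\OPT(p)\ge s_0n(n+1)/2$.
\end{proof}

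\begin{corollary}[Exact threshold]\label{cor:threshold}
For every $\rho>1$ and every finite $\lambda\ge0$,
\[
V(\rho,\lambda)=\Gamma(\rho)\ \text{ if }\rho\le\rho^*,\qquad
V(\rho,\lambda)<\Gamma(\rho)\ \text{ if }\rho>\rho^*.
\]
\end{corollary}
\begin{proof}
The first case follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. In the second, choose $n_0$ with $2\lambda/(n_0+1)\le\delta/2$. Then $V_n\le\Gamma_{n_0}<\Gamma$ for $n\le n_0$, and $V_n\le\Gamma-\delta/2$ for $n>n_0$.
\end{proof}

\section{Comparison with a common interval}
\begin{proposition}[Identical reports are strictly easier]
If all reports equal $[1,\rho]$, the optimal randomized nonpreemptive ratio over all batch sizes is $(1+r)/2$. For every $\rho>1$ this is smaller than $\Gamma(\rho)$.
\end{proposition}
\begin{proof}
Write $W(p)=n(1+(\rho-1)x)$. The Cauchy--Schwarz inequality for $N_p$ on $[1,\rho]$ gives $Q(p)\ge n^2(1+(\rho-1)x^2)$. Moreover
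\[
(1+r)(1+(\rho-1)x^2)-2(1+(\rho-1)x)=(r-1)(1-(1+r)x)^2\ge0.
\]
So $nW\le\frac{1+r}2Q$. A uniform list has expected cost $(nW+W)/2\le\frac{1+r}2\OPT(p)$.

For the lower bound, rescale to $[1/r,r]$ and draw independent sizes from $\nu_{1/r}$. Let $f$ be the tail function of this law, so that $\int f^2=2/(1+r)$. Every nonpreemptive policy has expected cost at least $n(n+1)/2$, and $\E\OPT=n+\binom n2\int f^2$. Let $n\to\infty$. Finally,
\[
\int f^2=c+2\Delta(\nu_{1/r})+\int(f-h)^2>c,
\]
because $h$ is continuous and $f$ has jumps.
\end{proof}

\section{Numerical illustration}
Table~\ref{tab} evaluates the formulas. The numerical example in~\cite{bridges} has $n=10$, $\rho=2$ and global size ratio $50$, and its guarantee on covered instances is $2$. Theorems~\ref{thm:lower} and~\ref{thm:upper} place the best possible randomized guarantee for these parameters between $1.177$ and $1.202$, at every interruption price.

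\begin{table}[ht]
\centering
\caption{Optimal nonpreemptive ratios on covered instances. The last column is due to Ayalon and Cohen~\cite{ayalon}.}\label{tab}
\begin{tabular}{rcccc}
\toprule
$\rho$ & $\theta$ & Randomized, identical reports & Randomized, $\Gamma(\rho)$ & Deterministic\\
\midrule
2&0.880&1.207&1.226&1.414\\
4&0.897&1.500&1.554&2.000\\
9&0.929&2.000&2.129&3.000\\
100&1.077&5.500&6.353&10.000\\
\bottomrule
\end{tabular}
\end{table}

\section{From the list bound to a policy with fallback}\label{sec:fallback}
The random list can replace the upper-endpoint list in Bridges's policy. Suppose that all sizes lie in a known range $[s_0,Ds_0]$ with $D>1$, and that $\lambda<\infty$. When a job is first found unfinished after $u_j$ units, start his geometric fallback of depth $K\ge1$ with that job. By \cite[Theorem~5.1]{bridges}, if $m$ jobs remain, the residual completion and interruption cost is at most
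\[
\Psi_m=1+\frac{m-1}{m+1}D^{1/K}+\lambda\max_{q\in\{0,\ldots,K-1\}}qD^{-q/K}
\]
times the residual optimum. That theorem allows arbitrary reports, and hence any order of the untouched jobs.

\begin{proposition}[Violated upper bounds]
The combined policy satisfies $\E J\le\Gamma_n\OPT(p)$ on covered instances. If $p_j\ge\ell_j$ for all $j$, with any number of upper bounds violated, then $\E J\le(\Gamma_n+\Psi_n)\OPT(p)$.
\end{proposition}
\begin{proof}
On a covered instance the fallback never starts. Otherwise we use the capping argument of \cite[Theorem~8.1]{bridges}. The vector $p_j'=\min\{p_j,u_j\}$ is covered. For each realized list $\pi$, the run agrees with the run of $\pi$ on $p'$ up to the trigger time $\tau$. Hence $\sum_j\min\{C_j,\tau\}\le F_\pi(p')$. The rest of the cost is at most $\Psi_n\OPT(p)$. Take expectations, and use Theorem~\ref{thm:upper} and $\OPT(p')\le\OPT(p)$.
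\end{proof}

\section{Related work}
The model comes from Bridges~\cite{bridges}, who proves the list guarantee discussed above and leaves lower bounds for general policies aside. His Proposition~A.2 gives a lower bound of $(n+1)/2$ for random lists when sizes are unrestricted. This is the limit of Theorem~\ref{thm:lower} as $\rho\to\infty$.

The closest result is that of Ayalon and Cohen~\cite{ayalon}. In our notation, they prove that Smith's rule on predicted sizes has ratio $\sqrt\rho$ on one machine, also with weights, and that no deterministic nonpreemptive algorithm does better. Rozho\v{n}~\cite{rozhon} determines exact deterministic and randomized ratios in several testing models. His blind-optimization model, with a common cap $u$, is close to our identical-report case. Its ratios are $\sqrt u+o(1)$ and $(1+\sqrt u)/2+o(1)$, so randomization gains a factor tending to two. With individual reports the factor tends to $\pi/2$. We know of no earlier randomized nonpreemptive bounds for individual reports beyond $(1+\sqrt\rho)/2$ from below and $\sqrt\rho$ from above.

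Motwani, Phillips, and Torng~\cite{mpt} show that, without reports and with free preemption, the optimal ratio tends to two for both deterministic and randomized policies. Their randomized lower bound uses exponential sizes, against which no choice of job is better than another. Our equal-mean construction follows the same principle. Ordering by expected size goes back to Rothkopf~\cite{rothkopf}. The comparison between a started job and a fresh one in Theorem~\ref{thm:lower} is an elementary case of the reasoning behind Sevcik's rank rule~\cite{sevcik}. Souza and Steger~\cite{souza} compare lists with the clairvoyant optimum under other distributional assumptions and for the expected ratio.

In robust scheduling, Daniels and Kouvelis~\cite{daniels} study absolute and relative regret for interval sizes. The use of endpoints and an assignment problem to evaluate a list comes from that literature. Mastin, Jaillet, and Chin~\cite{mastin} solve randomized minmax regret problems by linear programming. Appendix~\ref{app:lp} combines these known ideas. The new part is the exact worst-case value of the resulting program.

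Other recent work treats predictions with unbounded error. Blue, Im, and Lindermayr~\cite{blue} bound the number of preemptions in terms of that error. Benomar and Perchet~\cite{benomar} determine the deterministic tradeoff between exact and arbitrary predictions under free preemption.

\section{Limitations and conclusion}
The optimality statements concern one machine, simultaneous release, valid reports, and an oblivious adversary. The lower bound is stated for a global size range of ratio at least $\rho^2$; a narrower known range can lower the optimal ratio. For $\rho>\rho^*$ and finite price, we prove that interruptions help but do not determine $V(\rho,\lambda)$. The margin $\delta$ comes from compactness and is not explicit. We make no optimality claim for the bound with violated reports in Section~\ref{sec:fallback}.

Subject to these restrictions, the coefficient $\rho$ for valid intervals can be lowered to $\Gamma(\rho)$. A policy that waits for a violation before interrupting cannot lower it further, and for $\rho\le\rho^*$ no policy can.

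\appendix
\section{Computing the random list}\label{app:lp}
Let $y_{jk}$ be the probability that job $j$ is $k$th from the end of the list. The expected cost is $\sum_jw_jp_j$, where $w_j=\sum_kk\,y_{jk}$. By the Birkhoff--von Neumann theorem, the feasible matrices $y$ are exactly the doubly stochastic ones, and a corresponding distribution over lists can be found in polynomial time.

Since $\OPT(p)=\min_\pi\sum_j\pi(j)p_j$ over permutations $\pi$, for $\gamma\ge0$ we have
\[
\max_{p\text{ covered}}\Bigl[\sum_jw_jp_j-\gamma\OPT(p)\Bigr]
=\max_\pi\sum_j\max_{x\in\{\ell_j,u_j\}}(w_j-\gamma\pi(j))\,x.
\]
By duality for the assignment problem, this is nonpositive exactly when there are reals $\alpha_j,\beta_k$ with
\[
\sum_j\alpha_j+\sum_k\beta_k\le0,\qquad
\alpha_j+\beta_k\ge(w_j-\gamma k)\,x\quad\text{for all }j,k\text{ and }x\in\{\ell_j,u_j\}.
\]
These constraints are linear in $(y,w,\alpha,\beta,\gamma)$. Minimizing $\gamma\ge0$ is a linear program with $O(n^2)$ variables and constraints, and its solution is the best random list for the given reports.

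\end{document}
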